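# On the Limits of Warm-Starting the Discriminator in GANs with Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized optimal transport gives Generative Adversarial Networks (GANs) a smooth objective. Sanjabi, Ba, Razaviyayn and Lee proved that gradient descent drives its squared gradient norm down to $O(\epsilon/\lambda)$, where $\lambda$ is the regularization weight and $\epsilon$ is the discriminator error. If the discriminator is recomputed from scratch by $k$ Sinkhorn steps, this level is $O(1/(k\lambda^2))$. Warm-starting is expected to do much better, since the generator moves little between updates. We show that in the worst case it gains only a constant factor: at their step size the level is $\Theta(\min\{1,1/(k\lambda^2)\})$, for all $k$ between a constant and $e^{\Omega(1/\lambda)}$. Our example has two generator parameters and a locally concave loss. It traps an open set of initializations, even when the discriminator starts exactly optimal. The failure comes from reading the gradient at the end of the inner loop. Averaging the gradients over the same $k$ steps improves the guarantee to $O(1/(k\lambda))$.

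## 1 Introduction

A GAN fits a generator to data using gradients supplied by a discriminator. When the loss is a regularized optimal transport (OT) cost [4, 7], the discriminator is a dual potential, and its quality is measured by its optimality gap $\epsilon$. Sanjabi et al. [15] showed that this loss is $L$-smooth with $L=O(1/\lambda)$. They deduced that gradient descent with step $1/L$ converges to stationarity up to an additive error $O(\epsilon/\lambda)$. We call the long-run average of the squared gradient norm the *floor* of a method.

In practice one does not control $\epsilon$ directly. One runs $k$ discriminator steps per generator step, starting from the previous discriminator. The argument for this practice in [15, Section 3 and Appendix D.2] is that a small generator update barely moves the optimal discriminator. Indeed, a step of size $1/L$ changes the costs by only $O(\lambda)$. One would therefore hope to improve on the cold-start floor by a power of $\lambda$.

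We prove that no such improvement holds for the algorithm of [15] with a Sinkhorn discriminator. We also show that it does hold after a one-line change to the algorithm.

### 1.1 Related works and contributions

Sublinear rates for Sinkhorn's algorithm that are polynomial in $1/\lambda$ appear in [1, 5, 10]. The linear rate of [6] is exponentially slow in $1/\lambda$, and so is the recent bound of [9] for generative training with finitely many Sinkhorn steps. Better linear rates are known under geometric assumptions [3].

For general minimax problems, descent-ascent converges when the discriminator is fast enough relative to the generator [12]. Inner loops are studied in [16], with applications to OT. The closest negative results are the non-convergence of Wasserstein GANs with finitely many discriminator steps [13], the necessary step-size ratio for local convergence in [11], and the cycles of [8] for nonconvex-PŁ games. These results give no floor for regularized OT. Moreover, the obstruction in [8, 11] is an insufficient ratio between the two time scales, and Theorem 4.1 shows that this ratio does not account for our lower bound.

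Our contributions are as follows.

- We determine the worst-case floor of warm-started training up to constant factors, jointly in $k$ and $\lambda$ (Theorem 3.1 and Corollary 3.1.1). To our knowledge, no matching lower bound was known.
- We show that the lower bound persists for the squared Euclidean cost and for the Sinkhorn loss (Corollary 3.2).
- We separate the last gradient of the inner loop from the averaged gradient by a factor $1/\lambda$, with the same step size and the same number of Sinkhorn steps (Theorem 4.1).

The proofs borrow three classical tools: comparison for monotone schemes [2], averaging for a perturbed Stuart–Landau oscillator [14], and the telescoping argument of online gradient descent [17].

## 2 Background

### 2.1 Regularized optimal transport and its dual

Let $\mathbf q$ and $\mathbf p$ be the latent and data distributions, both finitely supported. Write $c_\theta(x,y)=c(G_\theta(x),y)$ for the cost between a generated point and a data point. The objective is
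$$h_\lambda(\theta)=\min_{\pi\in\Pi(\mathbf q,\mathbf p)}\ \mathbb E_\pi[c_\theta]+\lambda\,\mathrm{KL}(\pi\,\|\,\mathbf q\otimes\mathbf p),\qquad 0<\lambda\le1 .$$
We call an instance *normalized* if, for all $\theta,x,y$, we have $0\le c_\theta\le1$ and $\|\nabla_\theta c_\theta\|\le1$, and $\nabla_\theta c_\theta$ is $1$-Lipschitz in $\theta$. By [15, Theorem 3.1], $\nabla h_\lambda$ is then $L$-Lipschitz with $L=1+1/\lambda$.

Maximizing the dual over the latent-side potential gives $h_\lambda(\theta)=\max_\psi F(\theta,\psi)$, where
$$F(\theta,\psi)=\mathbb E_{\mathbf p}[\psi]-\lambda\,\mathbb E_{x\sim\mathbf q}\log\mathbb E_{y\sim\mathbf p}\,e^{(\psi(y)-c_\theta(x,y))/\lambda}.$$
The discriminator error is $\epsilon(\theta,\psi)=h_\lambda(\theta)-F(\theta,\psi)$.

A potential $\psi$ defines a plan $\pi_{\theta,\psi}$ with first marginal $\mathbf q$ and conditional law proportional to $\mathbf p(y)e^{(\psi(y)-c_\theta(x,y))/\lambda}$. We have $\nabla_\theta F=\mathbb E_{\pi_{\theta,\psi}}[\nabla_\theta c_\theta]$. If the second marginal of this plan is $m\,\mathbf p$, then one Sinkhorn step is
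$$S_\theta\psi=\psi-\lambda\log m .$$

### 2.2 Training with a warm-started discriminator

We study [15, Algorithm 1] with exact expectations, with its oracle implemented by Sinkhorn steps. Write $\operatorname{osc}\psi=\max\psi-\min\psi$.

> **Algorithm 1** Gradient descent with a warm-started discriminator
>
> INPUT: $\lambda,\alpha,k,\theta_0$, and $\psi_{0,0}$ with $\operatorname{osc}\psi_{0,0}\le1$
>
> **for** $t=0,1,\dots$ **do**
> 1. Compute $\psi_{t,j+1}=S_{\theta_t}\psi_{t,j}$ for $j=0,\dots,k-1$.
> 2. Set $g_t=\nabla_\theta F(\theta_t,\psi_{t,k})$.
> 3. Update $\theta_{t+1}=\theta_t-\alpha g_t$ and $\psi_{t+1,0}=\psi_{t,k}$.

The next lemma combines [15, Theorem 4.2] with the argument of [5]. It makes no use of the warm start, so it also holds if $\psi$ is reset to zero in every round. Appendix A gives the proof for completeness.

**Lemma 2.1.** *On a normalized instance, $\epsilon(\theta_t,\psi_{t,k})\le 2/(k\lambda)$ for all $t$. If $\alpha\le1/L$, then*
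$$\frac1T\sum_{t<T}\|\nabla h_\lambda(\theta_t)\|^2\le\frac{2}{\alpha T}+\frac{4}{k\lambda^2}.$$

## 3 Tightness of the stationarity guarantee

Our main result is that warm-started training attains both bounds of Lemma 2.1.

**Theorem 3.1.** *For every $a\in(0,1]$ there is a constant $C$ with the following property. Suppose that*
$$\lambda\le 1/C,\qquad C\le k\le e^{1/(C\lambda)},\qquad a\lambda\le\alpha\le1 .$$
*Then there are a normalized instance with $\theta\in\mathbb R^2$ and a radius $r_0>0$ such that:*

- *The costs are affine in $\theta$ on the disc $\|\theta\|\le1/2$, so $h_\lambda$ is concave there.*
- *If $r_0\le\|\theta_0\|\le2r_0$ and $\psi_{0,0}$ is optimal for $\theta_0$, then Algorithm 1 never leaves this disc, and for every $t\ge C$,*
$$\epsilon(\theta_t,\psi_{t,k})\ge\frac1C\min\Big\{\lambda,\frac1{k\lambda}\Big\},\qquad \|\nabla h_\lambda(\theta_t)\|^2\ge\frac{\lambda}{C\alpha}\min\Big\{1,\frac1{k\lambda^2}\Big\}.$$

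Since $1/L\in[\lambda/2,\lambda]$ and $\|\nabla h_\lambda\|\le1$, the theorem and Lemma 2.1 give the following.

**Corollary 3.1.1.** *Let $\alpha=1/L$, and let $\lambda$ and $k$ be as above with $a=1/2$. The supremum of $\limsup_T\frac1T\sum_{t<T}\|\nabla h_\lambda(\theta_t)\|^2$ over normalized instances and initializations is $\Theta(\min\{1,1/(k\lambda^2)\})$.*

The proof is in Appendices B–E. It combines three effects.

1. On a path of about $\sqrt k$ data points, the potential lags behind a moving generator. The resulting gradient error pushes the generator in its current direction. We tune this push so that the generator behaves like a particle with inertia.
2. On a second kind of path, only the slowest mode of the error survives the inner loop. A nonlinearity feeds this mode from faster ones. Thus the velocity in one direction exerts a force in another, with almost no reverse effect. Three such paths steer the particle into a circle.
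3. A concave term supplies the true gradient. Although it points the descent direction away from the origin, its averaged effect is to pull the center of the circle toward the origin.

**Remark 3.1.2.** *The conclusion survives arbitrary perturbations of each $g_t$ whose norm is a small constant times $\sqrt{\lambda/\alpha}\,\min\{1,1/(\lambda\sqrt k)\}$; see Appendix E. Some exponential upper limit on $k$ is necessary, because Sinkhorn's algorithm contracts at rate $1-e^{-O(1/\lambda)}$ [6].*

**Remark 3.1.3.** *The constant $C$ is large, and the theorem concerns the worst case. At $\alpha=1/L$ the trap has radius of order $\min\{\lambda,k^{-1/2}\}$. We do not treat neural discriminators or the norm-2 regularizer.*

### 3.1 Sinkhorn loss: the same lower bound

Algorithm 2 of [15] estimates the gradient of the Sinkhorn loss $2h_\lambda(\theta)-d_{c,\lambda}(G_\theta(\mathbf q),G_\theta(\mathbf q))-d_{c,\lambda}(\mathbf p,\mathbf p)$, where $d_{c,\lambda}$ is the regularized OT value. Neither this correction nor a standard choice of cost removes the trap. The proof is in Appendix F.

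**Corollary 3.2.** *Up to an additive constant, the costs in Theorem 3.1 equal $\frac12\|G_\theta(x)-y\|^2$ for a smooth, one-to-one generator whose self-transport cost does not depend on $\theta$. Hence training on the Sinkhorn loss with step $\alpha/2$ produces the same iterates.*

## 4 Improving the guarantee by averaging over the inner loop

Replace step 2 of Algorithm 1 by
$$g_t=\frac1k\sum_{j=0}^{k-1}\nabla_\theta F(\theta_t,\psi_{t,j}).\tag{1}$$
Each potential used in (1) is at most as accurate as $\psi_{t,k}$. The guarantee nevertheless improves.

**Theorem 4.1.** *On every normalized instance, Algorithm 1 with (1) and $\alpha\le1/L$ satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\|\nabla h_\lambda(\theta_t)\|^2\le\frac{9\alpha}{k\lambda^2}\le\frac9{k\lambda}.$$

See Appendix G for the proof.

**Remark 4.1.1.** *At $\alpha=1/L$ and $k\approx\lambda^{-2}$, the worst-case floor is $\Omega(1)$ with the last gradient and $O(\lambda)$ with the averaged gradient. The first bound of Theorem 4.1 depends on $\alpha$ and $k$ only through $\alpha/k$. It therefore also covers simultaneous descent-ascent with one Sinkhorn step and generator step $\alpha/k$. So an inner loop of length $k$ can be worse, by a factor of order $1/\lambda$, than dividing the generator step by $k$.*

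## A Proof of Lemma 2.1

Let $\pi=\pi_{\theta,\psi}$, and let $\pi^*$ and $\psi^*$ be optimal at $\theta$. Integrating $\log(\pi^*/\pi)$ against $\pi^*$ and applying Pinsker's inequality gives
$$\epsilon(\theta,\psi)=\lambda\,\mathrm{KL}(\pi^*\|\pi)\ge\tfrac\lambda2\|\pi-\pi^*\|_1^2.\tag{2}$$
On a normalized instance it follows that $\|\nabla_\theta F-\nabla h_\lambda\|^2\le2\epsilon/\lambda$.

Next, we have the identity
$$F(\theta',\psi')-F(\theta,\psi)=\mathbb E_{\mathbf p}[\psi'-\psi]-\lambda\,\mathbb E_{x\sim\mathbf q}\log\mathbb E_{y\sim\pi(\cdot|x)}e^{(\psi'-\psi-c_{\theta'}+c_\theta)/\lambda}.$$
Jensen's inequality for the inner expectation gives
$$F(\theta',\psi')-F(\theta,\psi)\le\mathbb E_{\mathbf p}[(1-m)(\psi'-\psi)]+\mathbb E_\pi[c_{\theta'}-c_\theta].\tag{3}$$
Jensen's inequality for the outer expectation, with $\theta'=\theta$ and $\psi'=S_\theta\psi$, gives
$$F(\theta,S_\theta\psi)-F(\theta,\psi)\ge\lambda\,\mathrm{KL}(\mathbf p\|m\mathbf p).\tag{4}$$
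Taking $\theta'=\theta$ and $\psi'=\psi^*$ in (3), we get
$$\epsilon(\theta,\psi)\le\tfrac12\operatorname{osc}(\psi^*-\psi)\,\mathbb E_{\mathbf p}|m-1|.\tag{5}$$

The function $e^{-S_\theta\psi/\lambda}$ is a positive combination of the functions $e^{-c_\theta(x,\cdot)/\lambda}$. Hence $\operatorname{osc}S_\theta\psi\le1$, and the same holds for $\psi^*=S_\theta\psi^*$. By (4), (5) and Pinsker's inequality, a Sinkhorn step lowers $\epsilon$ by at least $\lambda\epsilon^2/2$. It therefore raises $1/\epsilon$ by at least $\lambda/2$, which proves the first claim.

For $\alpha\le1/L$, smoothness and $0\le h_\lambda\le1$ give, as in [15, Appendix H],
$$\frac1T\sum_{t<T}\|\nabla h_\lambda(\theta_t)\|^2\le\frac2{\alpha T}+\frac1T\sum_{t<T}\|g_t-\nabla h_\lambda(\theta_t)\|^2.\tag{6}$$
The second claim follows. $\square$

## B Sinkhorn's algorithm on a path

Let $E\in\{1,3\}$. Let $M$ be the $E\times E$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. Put $J(U)=U$ if $E=1$, and $J(U)=(U_1,U_2,\tanh U_3)$ if $E=3$. Let $\Phi_s$ be the flow of
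$$\dot U=-MJ(U).$$
We build an OT problem on which $k$ Sinkhorn steps follow this flow for a prescribed time $\tau>0$.

**The path problem with parameters $(E,\tau,\ell,\ell')$.** Here $\ell\ge\ell'\ge1$ are integers. Set
$$K=\frac k\tau,\qquad\delta=\frac{2\ell'}{(E+1)K},\qquad\Lambda=2\lambda\delta\ell'=\frac{4\lambda\ell'^2}{(E+1)K}.$$
The data points are the vertices $0,\dots,N$ of a path, in which edge $j$ joins $j-1$ to $j$. The path consists of $E$ consecutive *links*, whose $E+1$ endpoints we call *junctions*. Link $e$ has $\ell_e$ edges, where $\ell_1=\ell_2=\ell$ and $\ell_3=\ell'$. Put $\zeta_e=\ell'/\ell_e$.

Each edge $j$ of link $e$ is a latent point of mass $q_j=2\delta/\zeta_e$. These masses sum to at most $4\ell^2/K$, which will be small. The remaining latent mass is divided equally among $E+1$ *private* points, one for each junction. The data mass $p_y$ is half the mass of the edges at $y$, plus the private mass if $y$ is a junction.

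The cost depends on an input $v\in\mathbb R^E$, with $v_3=0$ if $E=3$:

- Edge $j$ of link $e$ has cost $-\lambda\zeta_ev_e$ to vertex $j$, and cost $+\lambda\zeta_ev_e$ to vertex $j-1$.
- A private point has cost $0$ to its junction.
- All other pairs, called *remote*, have cost $1/10$.

**Lemma B.1.** *There is an absolute constant $b_0>0$ such that for every $\eta>0$ there is $\omega=\omega(\eta)>0$ with the following property. Suppose that*
$$\lambda,\ \ell'/\ell,\ \ell^2/K\le\omega,\qquad K\le e^{1/(100\lambda)}.$$
*Let $v_0,v_1,\dots$ be a finite or infinite sequence of inputs with*
$$\|v_t-v_{t-1}\|\le b_0\min\{1,\tau\},\qquad\lambda\ell'(1+\|v_t\|)\le b_0 .$$
*Start from the optimal potential for $v_0$, and apply $k$ Sinkhorn steps for each input in turn. Define $U_0=0$ and $U_t=\Phi_\tau(U_{t-1}+v_t-v_{t-1})$. Then for all $t$ and all links $e\ne3$,*
$$|\partial_{v_e}F(v_t,\psi_{t,k})+\Lambda\,(U_t)_e|\le\Lambda\eta,\qquad|\partial_{v_e}h_\lambda(v_t)|\le\Lambda\eta .$$

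*Proof.* Throughout, $o(1)$ tends to zero with $\omega$, uniformly in all other parameters, including $\tau$ and $t$. Note that $1/\delta\le2K$, that $1/\zeta_e\le\ell\le\sqrt K$, and that $\delta$ and $1/K$ are $o(1)$.

*Step 1: a monotone map.* Put $\bar\psi=\psi+\lambda\log\mathbf p$. For edge $j$ in link $e$, define
$$u_j=v_e+\frac{\bar\psi_j-\bar\psi_{j-1}}{2\lambda\zeta_e},\qquad f_j=\frac{\tanh(\zeta_eu_j)}{\zeta_e},$$
and set $f_0=f_{N+1}=0$. The masses that edge $j$ sends to vertices $j$ and $j-1$ have ratio $\exp(2\zeta_eu_j)$.

Consider first the *ideal* problem in which remote pairs are forbidden. There the two masses are $q_j/2\pm\delta f_j$, so $m_y=1+\delta(f_y-f_{y+1})/p_y$. A Sinkhorn step acts on $u$ by the map
$$\mathcal T(u)_j=u_j-\frac{\log m_j-\log m_{j-1}}{2\zeta_e},$$
and the derivative in the input is
$$-\partial_{v_e}F=\frac{\Lambda}{\ell_e}\sum_{j\in\text{link }e}f_j.\tag{7}$$

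The map $\mathcal T$ preserves the coordinatewise order. Indeed, $\mathcal T_j$ is nondecreasing in $u_{j\pm1}$. With $\vartheta=\tanh(\zeta_eu_j)$, we have $p_jm_j\ge\delta(1+\vartheta)/\zeta_e$ and $p_{j-1}m_{j-1}\ge\delta(1-\vartheta)/\zeta_e$. Hence
$$\frac{\partial\mathcal T_j}{\partial u_j}=1-\frac{\delta(1-\vartheta^2)}{2\zeta_e}\Big(\frac1{p_jm_j}+\frac1{p_{j-1}m_{j-1}}\Big)\ge0 .$$

*Step 2: remote pairs are negligible.* Suppose $\|u\|_\infty\le1$. Then $\operatorname{osc}\bar\psi\le6b_0$, and non-remote costs are at most $b_0$ in absolute value. Take $7b_0\le1/20$. The true and ideal plans then differ by $O(\ell e^{-1/(20\lambda)})$ in $\ell_1$ norm. Each vertex receives mass at least $\delta/5$ under the ideal plan. Consequently the true Sinkhorn step is
$$\mathcal T(u)+O(K^2e^{-1/(20\lambda)})=\mathcal T(u)+o(1/K)$$
in each coordinate, and (7) holds up to $o(\Lambda)$.

At $u=0$ the ideal plan has the correct marginals, and $\operatorname{osc}\psi\le6b_0+\lambda\log(1/\delta)\le1$. By (5) and (2), this plan is within $O(\sqrt{\ell/\lambda}\,e^{-1/(40\lambda)})=o(K^{-3/2})$ of the true optimal plan. It splits each edge evenly, into masses of at least $\delta$. Therefore the optimal potential has $\|u\|_\infty=o(1)$, and $\partial_{v_e}h_\lambda=o(\Lambda)$. This proves the second claim.

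*Step 3: states that follow the flow.* Fix $U\in[-\frac12,\frac12]^E$. Write $J_e=J(U)_e$ and $J_0=J_{E+1}=0$. Define a function $V$ on the vertices by giving junction $e\in\{0,\dots,E\}$ the value $(E+1)(J_e-J_{e+1})$ and interpolating linearly along links. Set
$$m_y=\frac{\exp(\delta V_y)}{\mathbb E_{\mathbf p}\exp(\delta V)},\qquad f_j=\frac1\delta\sum_{y\ge j}p_y(m_y-1),\qquad\mathcal U(U)_j=\frac{\operatorname{artanh}(\zeta_ef_j)}{\zeta_e}.$$
The distribution $\mathbf p$ is within $o(1)$ of the uniform distribution on the junctions, and the junction values of $V$ sum to zero. Thus $f_j=J_e+o(1)$ on link $e$. Since $\zeta_1,\zeta_2=o(1)$ and $\zeta_3=1$, it follows that
$$\mathcal U(U)_j=U_e+o(1).\tag{8}$$
These estimates also hold for first derivatives in $U$.

By construction, the ideal plan at $u=\mathcal U(U)$ has exactly the marginal ratio $m$ defined above. On link $e$ we have $V_j-V_{j-1}=(E+1)(MJ(U))_e/\ell_e$. Hence
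$$\mathcal T(\mathcal U(U))_j=\mathcal U(U)_j-\tfrac1K(MJ(U))_e.\tag{9}$$

*Step 4: comparison.* Let $\bar\tau=\min\{1,\tau\}$ and let $\eta'>0$ be small. Assign duration $1/K$ to each Sinkhorn step. Let $U$ be the trajectory that follows $\Phi$ during each round and jumps by $v_t-v_{t-1}$ between rounds. Define $U^\pm$ as follows:

- they start at $\pm\eta'\mathbf 1$;
- they solve $\dot U^\pm=-MJ(U^\pm)\pm\eta'\mathbf 1$ during each round;
- they jump by $v_t-v_{t-1}\pm\eta'\bar\tau\mathbf 1$ between rounds.

The map $J$ is strongly monotone on $[-1,1]^E$. So on this cube the flow contracts the norm $\langle\cdot,M^{-1}\cdot\rangle^{1/2}$ at an absolute rate $\gamma_0>0$. Since $\bar\tau/(1-e^{-\gamma_0\tau})=O(1)$, all three trajectories have size $O(b_0+\eta')$, and $\|U^\pm-U\|=O(\eta')$ at all times. For small $b_0$ and $\eta'$ they stay in $[-\frac12,\frac12]^E$.

We claim that, once $\omega$ is small in terms of $\eta'$, the true state always satisfies
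$$\mathcal U(U^-)\le u\le\mathcal U(U^+).$$
This holds initially by Step 2 and (8). Whenever it holds, $\|u\|_\infty\le1$, so Step 2 applies. We check that the upper bound is preserved; the lower bound is symmetric.

After a Sinkhorn step, monotonicity and (9) bound the new $u_j$ by
$$\mathcal U(U^+)_j-\tfrac1K(MJ(U^+))_e+o(1/K).$$
By the derivative form of (8), the new upper barrier equals this expression plus $\eta'/K+o(1/K)$. When the input changes, $u_j$ moves by $(v_t-v_{t-1})_e$, while the barrier moves by this amount plus $\eta'\bar\tau+o(\bar\tau)$. This proves the claim.

Thus $f_j=(U_t)_e+O(\eta')+o(1)$ on links $e\ne3$ at the end of round $t$. Equation (7) finishes the proof. $\square$

## C A one-way response

Let $E=3$. For $\sigma>0$, define the linear map $B:\mathbb R^2\to\mathbb R^3$ by
$$B(\xi,\xi')=\sigma\xi\,(-\sqrt2,1,0)+\sigma^4\xi'\,(2,0,0).$$

**Lemma C.1.** *For every $\eta>0$ and all sufficiently small $\sigma$, there are $\tau\ge1$ and $\beta>0$ with the following property. If $|\xi_t|,|\xi_t'|\le5$, $U_0=0$ and $U_t=\Phi_\tau(U_{t-1}+B(\xi_t,\xi'_t))$, then for all $t\ge1$,*
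$$\|B^\top U_t-\beta\,(0,\xi_t^3)\|\le\beta\eta .$$

*Proof.* The eigenvalues of $M$ are $\chi=2-\sqrt2$, $2$ and $2+\sqrt2$. Note that $3\chi<2$. The unit eigenvector for $\chi$ is $r=(1,\sqrt2,1)/2$, and $B^\top r=(0,\sigma^4)$. Choose $\tau$ so that $e^{-\chi\tau}=\sigma^4$.

Let $W(s)$ be a trajectory of the flow. With $n(u)=u-\tanh u=u^3/3+O(u^5)$, we have
$$W(s)=e^{-Ms}W(0)+\int_0^se^{-M(s-s')}M(0,0,1)^\top\,n(W_3(s'))\,ds'.\tag{10}$$
Since $\frac d{ds}\|W\|\le-\chi\|W\|+O(\|W\|^3)$, small initial data satisfy $\|W(s)\|\le2\|W(0)\|e^{-\chi s}$. By induction, $\|U_t\|=O(\sigma^5)$. So round $t$ starts from
$$W(0)=\sigma\xi_t(-\sqrt2,1,0)+O(\sigma^4).$$
Diagonalizing $M$ in (10) gives
$$W_3(s)=\sigma\xi_t\,\varphi(s)+O(\sigma^3e^{-\chi s}),\qquad\varphi(s)=\frac{e^{-2s}-e^{-(2+\sqrt2)s}}{\sqrt2}.$$

Now take the inner product of (10) with $r$. Since $\langle r,W(0)\rangle=O(\sigma^4)$,
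$$e^{\chi\tau}\langle r,U_t\rangle=I\sigma^3\xi_t^3+O(\sigma^4),\qquad I=\frac\chi6\int_0^\tau e^{\chi s}\varphi(s)^3ds .$$
As $\varphi>0$ on $(0,\infty)$ and $\tau\ge1$, the number $I$ is bounded below by a positive absolute constant.

By (10) and $3\chi<2$, the component of $U_t$ orthogonal to $r$ is $O(\sigma e^{-3\chi\tau})=O(\sigma^{13})$. Therefore $B^\top U_t=I\sigma^{11}(0,\xi_t^3)+O(\sigma^{12})$. Take $\beta=I\sigma^{11}$. $\square$

## D A planar trap

We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma D.1.** *There are absolute constants $\nu\in(0,1)$ and $s_*$ with the following property. Let $X,Y:[0,T]\to\mathbb C$ be Lipschitz, with $1\le|X(0)|\le2$ and $Y(0)=0$. Suppose that almost everywhere*
$$|\dot X-Y|\le\nu^2,\qquad|\dot Y-Y-(i-1)|Y|^2Y-\nu X|\le\nu^2 .$$
*Then $|X|\le10$ and $|Y|\le2$ throughout. Moreover, $|X|,|Y|\ge1/2$ at all times $s\ge s_*$.*

*Proof.* We work up to the first time at which $|X|=10$, and show that there is no such time. Asymptotic notation refers to $\nu\to0$. With $\varrho=|Y|^2-1$, write
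$$\dot Y=iY+(i-1)\varrho Y+H,\qquad H=\nu X+O(\nu^2),\qquad|H|\le11\nu .$$
The derivative of $|Y|$ is within $11\nu$ of $|Y|(1-|Y|^2)$, so $|Y|\le1+O(\nu)$. We also have
$$\dot\varrho=-2|Y|^2\varrho+\bar YH+Y\bar H,\qquad\frac d{ds}(X+iY)=-(1+i)\varrho Y+iH+O(\nu^2).\tag{11}$$

*The transient.* On $[0,4]$, Gronwall's inequality gives $X=X(0)+O(\nu)$ and $Y=\nu(e^s-1)X(0)+O(\nu^2)$. Thus $|Y(4)|\ge44\nu$.

While $44\nu\le|Y|\le1/2$, we have $\frac d{ds}|Y|\ge|Y|/2$. Hence $|Y|$ reaches $1/2$ at a time $s_1\le4+2\log(1/\nu)$, and $\int_4^{s_1}|Y|\le1$. Until then, $|X|\le3+o(1)$.

After $s_1$ we have $|Y|\ge1/2$, so (11) gives $|\varrho|\le e^{-(s-s_1)/2}+O(\nu)$. Put $s_2=s_1+2\log(1/\nu)$. On $[s_1,s_2]$, the quantity $X+iY$ moves by at most $2\sqrt2+o(1)$, so $|X+iY|<7$. From $s_2$ on, $\varrho=O(\nu)$.

*The center of the circle.* For $s\ge s_2$,
$$\frac d{ds}(\varrho Y)=(i-2)\varrho Y+H+Y^2\bar H+O(\nu^2).$$
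Let $\varkappa=(1+i)/(i-2)=-(1+3i)/5$ and $Z=X+iY+\varkappa\varrho Y$. The terms in $\varrho Y$ cancel in $\dot Z$. Using $H=\nu(Z-iY)+O(\nu^2)$, we obtain
$$\dot Z=(i+\varkappa)H+\varkappa Y^2\bar H+O(\nu^2)=\nu\Big[\frac{-1+2i}5Z+Y+\varkappa Y^2\bar Z\Big]+O(\nu^2).$$
Since $\dot Y=iY+O(\nu)$, the variable $\tilde Z=Z+i\nu Y+\frac i2\nu\varkappa Y^2\bar Z$ satisfies
$$\frac{d\tilde Z}{ds}=\nu\,\frac{-1+2i}5\,\tilde Z+O(\nu^2).$$
Therefore $|X+iY|\le7e^{-\nu(s-s_2)/5}+O(\nu)$, while $|Y|=1+O(\nu)$.

So $|X|<9$ at all times, and $|X|\ge1/2$ for $s\ge s_2+25/\nu$. Fixing a sufficiently small $\nu$ proves the lemma. $\square$

## E Proof of Theorem 3.1

### E.1 Choice of constants

Let $b=b_0/3$ and $D=40/\sqrt a$. Choose the following constants in order. They depend only on $a$.

1. Take an absolute constant $\eta>0$ that is small compared with $\nu^2$.
2. Take $\sigma\le b/5$, $\tau$ and $\beta$ from Lemma C.1.
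3. Take an integer $n_1$ so large that
$$\frac{4D^2\tau}{n_1^2}\le\omega(\beta\eta),\qquad\kappa:=\frac{9\beta\tau}{8b^2n_1^2}\le\min\Big\{\eta,\frac1{4D^2}\Big\}.$$
4. Take an integer $n_2$ so large that $1/n_2\le\kappa\eta$ and $4D^2/n_2\le\omega(\kappa\eta)$. Put $\mu=e^{-2/n_2}$ and $\Delta=(1-\mu)\kappa$.
5. Take $\rho>0$ sufficiently small, and then $C$ sufficiently large.

Given $\lambda,k,\alpha$, set
$$\ell=\lceil D\sqrt k/n_1\rceil,\qquad\ell'=\lfloor\rho\min\{\sqrt k,1/\lambda\}\rfloor,\qquad\zeta=\ell'/\ell,$$
$$\Lambda_0=\frac{\lambda b^2n_1^2\ell'^2}k,\qquad A^2=\frac{\alpha\Lambda_0}{1+\kappa},\qquad\gamma^2=\frac{\nu\kappa\Delta\Lambda_0}\lambda .$$
For large $C$ we have $\ell'\ge1$ and $D\sqrt k\le n_1\ell\le2D\sqrt k$. Hence
$$D^2\le\frac{\Lambda_0}{\lambda b^2\zeta^2}\le4D^2,\qquad\gamma\le b\zeta,\qquad\zeta^2\asymp_a\min\Big\{1,\frac1{k\lambda^2}\Big\}.\tag{12}$$

### E.2 The instance

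Write $z=\theta/A\in\mathbb C$, with the real inner product $\langle\cdot,\cdot\rangle$. We use seven OT problems.

- **Three steering paths** have parameters $(3,\tau,\ell,\ell')$. Their inputs are $B(\langle d_j,z\rangle,\langle(i-1)d_j,z\rangle)$, where $d_j=e^{i\pi j/3}$ for $j=0,1,2$.
- **Two inertia paths** have parameters $(1,\,1/n_2,\,n_1\ell,\,n_1n_2\ell')$. Their inputs are $(b/n_2)\operatorname{Re}z$ and $(b/n_2)\operatorname{Im}z$.
- **Two binary problems** have $x$ and $y$ uniform on $\{\pm1\}$. Their costs are $-\lambda\gamma\,xy\operatorname{Re}z$ and $-\lambda\gamma\,xy\operatorname{Im}z$.

In the binary problems, constant potentials are always optimal and are fixed by Sinkhorn steps. Their values are $-\lambda\log\cosh(\gamma\operatorname{Re}z)$ and $-\lambda\log\cosh(\gamma\operatorname{Im}z)$.

Let $\mathbf q$ and $\mathbf p$ be the products of the seven marginals, and add the seven costs. If $\psi$ is a sum of seven potentials, then its plan is a product, $F$ is a sum, and a Sinkhorn step acts on each summand separately. The optimal potential has this form, and $h_\lambda$ is the sum of the seven values.

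Each of the seven costs is affine and $\lambda b\zeta$-Lipschitz in $z$. For the steering paths this holds because their inputs have norm at most $5\sigma|z|\le b|z|$. The total cost is thus $c_0(x,y)+\langle c_1(x,y),\theta\rangle$, with $0\le c_0\le1/2$. By (12) and $\alpha\ge a\lambda$,
$$\|c_1\|\le\frac{7\lambda b\zeta}A\le\frac{7\sqrt2}{D\sqrt a}\le\frac14 .$$

Choose a smooth function $\Xi$ that is the identity on $[-\frac18,\frac18]$ and satisfies $|\Xi|\le\frac14$, $|\Xi'|\le1$ and $|\Xi''|\le16$. Define
$$c_\theta=\tfrac14+c_0+\Xi(\langle c_1,\theta\rangle).$$
This instance is normalized. On $\|\theta\|\le1/2$ its cost equals the sum of the seven costs plus a constant. Put $r_0=A/\Delta$.

We have $\zeta\le\rho n_1/D$, $\lambda\ell'\le\rho$ and $A\le bn_1\rho$. So, for small $\rho$ and large $C$, the following hold along any sequence with $|z_t|\le10/\Delta$ and $|z_t-z_{t-1}|\le3$:

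- $\|\theta_t\|<1/2$ and $\gamma|z_t|\le\eta$;
- Lemma B.1 applies to the steering paths with accuracy $\beta\eta$;
- Lemma B.1 applies to the inertia paths with accuracy $\kappa\eta$.

### E.3 The dynamics

Let $w_0=Y_0=0$, and define
$$X_t=\Delta z_t,\qquad w_t=z_t-z_{t-1},\qquad Y_t=\mu Y_{t-1}+(1-\mu)w_t .$$
Then $1\le|X_0|\le2$. We show by induction that $|X_t|\le10$, $|Y_t|\le2$ and $|w_t|\le3$. Assume these bounds up to time $t$. We compute the contribution of each part of the instance to $-\nabla_zF(\theta_t,\psi_{t,k})$. All implied constants in this subsection are absolute.

*Inertia paths.* Here $\Phi_{1/n_2}$ is multiplication by $\mu$. Viewed as one complex number, the two states of Lemma B.1 are
$$U_t=\frac{b\mu}{n_2(1-\mu)}Y_t=\frac b2Y_t+O(1/n_2).$$
Their scale is $\Lambda=2\lambda n_1^2n_2\ell'^2/k=2n_2\Lambda_0/b^2$. The chain rule contributes a factor $b/n_2$, so the contribution is $\Lambda_0(Y_t+O(\kappa\eta))$.

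*Steering paths.* Their scale is $\Lambda=\lambda\tau\ell'^2/k$. We use Lemmas B.1 and C.1 and the identity $\sum_{j=0}^2\langle d_j,w\rangle^3d_j=\frac98|w|^2w$. The contribution is
$$\Lambda\beta\Big[\sum_j\langle d_j,w_t\rangle^3(i-1)d_j+O(\eta)\Big]=\Lambda_0\kappa\big[(i-1)|w_t|^2w_t+O(\eta)\big].$$

*Binary problems.* The contribution is $\lambda\gamma^2(z_t+O(\eta^2|z_t|))=\Lambda_0\kappa(\nu X_t+O(\eta))$.

Adding these gives (13) below. The second estimate of Lemma B.1 gives (14).
$$-\nabla_zF=\Lambda_0\Big(Y_t+\kappa\big[(i-1)|w_t|^2w_t+\nu X_t+O(\eta)\big]\Big),\tag{13}$$
$$-\nabla_zh_\lambda=\Lambda_0\kappa\big(\nu X_t+O(\eta)\big).\tag{14}$$

The generator update reads $w_{t+1}=-(\alpha/A^2)\nabla_zF$, and $\alpha\Lambda_0/A^2=1+\kappa$. Since $\kappa\le\eta$,
$$w_{t+1}=Y_t+\kappa\big[Y_t+(i-1)|w_t|^2w_t+\nu X_t+O(\eta)\big].\tag{15}$$
In particular, $w_{t+1}-Y_{t+1}=\mu(w_{t+1}-Y_t)=O(\kappa)$. The same holds at all earlier times, so we may replace $w_t$ by $Y_t$ inside the bracket. Therefore
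$$\frac{X_{t+1}-X_t}\Delta=Y_t+O(\eta),\qquad\frac{Y_{t+1}-Y_t}\Delta=Y_t+(i-1)|Y_t|^2Y_t+\nu X_t+O(\eta).$$

Interpolate $(X_t,Y_t)$ linearly with time step $\Delta\le\eta$. By the choice of $\eta$, the interpolant satisfies the hypotheses of Lemma D.1 on $[0,(t+1)\Delta]$. Thus $|X_{t+1}|\le10$ and $|Y_{t+1}|\le2$, and (15) gives $|w_{t+1}|\le3$. This completes the induction.

### E.4 The lower bounds

For $t\ge s_*/\Delta$, Lemma D.1 gives $|X_t|,|Y_t|\ge1/2$. By (14),
$$\|\nabla_\theta h_\lambda(\theta_t)\|^2\ge\frac{(\Lambda_0\kappa\nu/4)^2}{A^2}\ge\frac{\kappa^2\nu^2}{16}\cdot\frac{\Lambda_0}\alpha .$$
Together with (12), this is the claimed gradient bound.

By (13) and (14), $|\nabla_zF-\nabla_zh_\lambda|\ge\Lambda_0/4$. The cost is $7\lambda b\zeta$-Lipschitz in $z$, so the current plan is at $\ell_1$ distance at least $bD^2\zeta/28$ from the optimal plan. Now (2) and (12) give the claimed bound on $\epsilon$. $\square$

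For Remark 3.1.2, a perturbation of $g_t$ of norm at most $\kappa\eta A/\alpha$ is absorbed by the error term in (15). By (12), $A/\alpha\asymp_a\zeta\sqrt{\lambda/\alpha}$.

## F Proof of Corollary 3.2

Let $\mathcal X$ and $\mathcal Y$ be the two supports, and let $P_\theta$ be the matrix with entries $c_\theta(x,y)$. Fix $Q>|\mathcal X||\mathcal Y|$. Identify each $y$ with a basis vector of the first summand of $\mathbb R^{\mathcal Y}\oplus\mathbb R^{\mathcal X}$. Let $G_\theta(x)$ be row $x$ of
$$\big[\,-P_\theta\quad(Q\,\mathrm{Id}-P_\theta P_\theta^\top)^{1/2}\,\big].$$
The matrix under the square root is positive definite, so $G_\theta$ is smooth in $\theta$. The rows are orthogonal and have squared norm $Q$. Hence
$$\tfrac12\|G_\theta(x)-y\|^2=c_\theta(x,y)+\tfrac{Q+1}2,\qquad\tfrac12\|G_\theta(x)-G_\theta(x')\|^2=Q\,\mathbf 1_{x\ne x'}.$$
The self-transport term therefore contributes zero gradient, whichever discriminator is used for it. $\square$

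## G Proof of Theorem 4.1

Fix a round $s\ge1$, and let $\psi^*$ be optimal for $\theta_s$. All potentials below have oscillation at most $1$.

Consider one Sinkhorn step $\psi^+=\psi+d$, where $d=-\lambda\log m$. Put $R=m-1-\log m\ge0$. Then $1-m=d/\lambda-R$ and $\mathbb E_{\mathbf p}R=\mathrm{KL}(\mathbf p\|m\mathbf p)$.

Since $\operatorname{osc}d\le2$ and $\mathbb E_{\mathbf p}m=1$, we have $|d|\le2$. The inequality $u^2\le(2+|u|)(e^u-1-u)$, applied to $u=\log m$, then gives $d^2\le4\lambda R$. As $1-m$ has mean zero, we may center $\psi^*-\psi$, after which it is bounded by $2$. With variances taken under $\mathbf p$,
$$\mathbb E_{\mathbf p}[(1-m)(\psi^*-\psi)]\le\frac{\operatorname{Cov}(d,\psi^*-\psi)}\lambda+2\,\mathbb E_{\mathbf p}R\le\frac{\operatorname{Var}(\psi^*-\psi)-\operatorname{Var}(\psi^*-\psi^+)}{2\lambda}+4\,\mathbb E_{\mathbf p}R .$$
By (4), $\lambda\,\mathbb E_{\mathbf p}R$ is at most the increase of $F$ in this step.

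Define
$$\bar F_t=\frac1k\sum_{j<k}F(\theta_t,\psi_{t,j}),\qquad\Gamma_t=F(\theta_t,\psi_{t,k})-F(\theta_t,\psi_{t,0}),$$
$$V_t=\operatorname{Var}(\psi^*-\psi_{t,0})\in[0,1],\qquad D_t=\|\theta_s-\theta_t\|^2 .$$
Apply (3) with $(\theta',\psi')=(\theta_s,\psi^*)$ at each inner iterate of round $t$, and average. The cost terms contribute at most
$$\langle g_t,\theta_s-\theta_t\rangle+\frac{D_t}2\le\frac{D_{t+1}-(1-\alpha)D_t}{2\alpha}.$$
Therefore
$$h_\lambda(\theta_s)\le\bar F_t+\frac{D_{t+1}-(1-\alpha)D_t}{2\alpha}+\frac{V_t-V_{t+1}}{2k\lambda}+\frac{4\Gamma_t}{k\lambda}.$$

Multiply by $\alpha(1-\alpha)^{s-1-t}$ and sum over $t<s$. The $D$ terms telescope to a nonpositive number, because $D_s=0$. The weights increase to $\alpha$, so summation by parts bounds the $V$ terms by $\alpha/(2k\lambda)$. Hence
$$(1-(1-\alpha)^s)\,h_\lambda(\theta_s)\le\sum_{t<s}\alpha(1-\alpha)^{s-1-t}\Big(\bar F_t+\frac{4\Gamma_t}{k\lambda}\Big)+\frac\alpha{2k\lambda}.$$

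Along the run $|F|\le1$, and a generator step changes $F$ by at most $\alpha$. Thus $\sum_{t<T}\Gamma_t\le2+\alpha T$.

Now average the last display over $s\le T$. Exponential smoothing changes the average of a bounded sequence by $O(1/(\alpha T))$, so
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\big(h_\lambda(\theta_t)-\bar F_t\big)\le\frac{9\alpha}{2k\lambda}.$$
By (2) and convexity of the squared norm, $\|g_t-\nabla h_\lambda(\theta_t)\|^2\le\frac2\lambda(h_\lambda(\theta_t)-\bar F_t)$. Substituting into (6) completes the proof. $\square$
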